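# Generalized Differentiability of Ruin Probabilities and Stopped Risk Functions under a Nonconcentration Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer's result is evaluated at the time of ruin, and this time jumps when the portfolio changes. Ermoliev, Ermolieva, MacDonald and Norkin asserted that the expected result is nevertheless generalized differentiable, with subgradients computed as if the ruin time were fixed. Both assertions can fail. We prove a replacement. Let the reserves be generalized differentiable jointly in the decision and in a finite-dimensional random vector with continuous density. Under a nonconcentration condition near zero reserve, together with integrability and tail bounds, ruin probabilities and stopped expectations of generalized differentiable payoffs are generalized differentiable. No convexity, smoothness, definability or joint constraint qualification is required. For semismooth data we also obtain an exact directional derivative and, at every decision, an unbiased estimator of a Clarke subgradient. An example shows that nonconcentration cannot be weakened to boundedness of the density of the reserve.

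**Keywords:** Insurance, Ruin probability, Stopping time, Generalized differentiability, Semismoothness, Stochastic quasigradient.

## 1 Introduction

Catastrophe insurance leads to optimization problems with both kinks and jumps. Deductibles and caps make reserves nonsmooth. Insolvency makes simulated outcomes discontinuous, because a small change of coverage may move the date of ruin. Moreover, a single event affects many insurers and dates, so different solvency boundaries may touch or coincide.

Ermoliev, Ermolieva, MacDonald and Norkin [1] proposed to solve such problems by a stochastic quasigradient method. Its convergence theory [2] requires an objective that is generalized differentiable (GD) in Norkin's sense [3], and unbiased estimates of its subgradients. Theorem 4.2 of [1] is intended to supply both. It correctly observes that, at a fixed decision, the stopping time is almost surely locally constant. But the neighborhood depends on the scenario, and the passage to expectations in part (b) of that theorem is invalid.

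The missing boundary term is well understood for smooth data satisfying constraint qualifications; see Uryasev [4]. It is also the basis of conditional Monte Carlo and related derivative estimators [5], [6]. Conditions for Lipschitz continuity of the gradient appear in [7]. For nonsmooth data, Hantoute, Henrion and Pérez-Aros [8] obtain Lipschitz continuity and subdifferential estimates for Gaussian probabilities, assuming convexity in the random vector, a Slater point and growth conditions. Further constraint structures are treated in [9], [10]. Lipschitz continuity, however, does not imply the GD property. For globally subanalytic data, that gap can be bridged by combining [11] with [12]. I know of no earlier result that bridges it for general GD data.

The purpose of this paper is to give such a result. We strengthen the assumption of [1] that reserves vanish with probability zero to a quantitative nonconcentration condition. Unlike the usual constraint qualifications, this condition is preserved by maxima and minima, and it permits critical points on the ruin boundary. We also require joint generalized differentiability, a continuous density and tail bounds.

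Section 2 introduces the model and the condition. Section 3 treats probabilities of ruin. Section 4 proves the main result, Theorem 4.1, and constructs the estimator. Section 5 applies these results to layered contracts and tests the assumptions. Section 6 concludes.

## 2 Stochastic Optimization Model

### 2.1 Stopped Risk Functions

Throughout, $\partial$ denotes Clarke's subdifferential [13]. A function $f$ on an open set is GD if it is locally Lipschitz and, at every $x$,

$$\sup_{g\in\partial f(y)}|f(y)-f(x)-\langle g,y-x\rangle|=o(|y-x|).\tag{1}$$

This is equivalent to the definition in [1], [3], since every generalized gradient mapping admitted there contains Clarke's. The class includes $C^1$, convex and concave functions. It is closed under finite maxima, minima and superpositions [3]. A GD-function that has all one-sided directional derivatives is called *semismooth*.

Let decisions $x$ range over an open set $O\subset\mathbb R^n$. Let the random vector $\xi$ have density $p$ on an open set $D\subset\mathbb R^d$. For reserves $V^t(x,\xi)$ and payoffs $f^t(x,\xi)$, $0\le t\le T-1$, $T\ge2$, put

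$$\tau=\min\bigl[T-1,\min\{t:V^t<0\}\bigr],\qquad F(x)=\mathbf E f^{\tau}(x,\xi).$$

The payoffs in [1] are $f^t=\min_{i\le t}V^i+\gamma_t(V^0,\dots,V^t)$.

**Example 2.1** Let $T=3$, $V^0=1$, $V^1=x-\xi$, $V^2=-2$, $\gamma_t=0$ and $0<x<1$. Let $\xi\in[0,1]$ have any continuous distribution function $\Phi$. All assumptions of [1, Theorem 4.2] hold, and

$$F(x)=-\mathbf E\max(0,\xi-x)-2\Phi(x).$$

For the Cantor distribution, $F$ is not locally Lipschitz, hence not GD. For the uniform distribution, $F'(x)=-1-x$, whereas the formula of [1] gives $1-x$, which has the opposite sign.

Define

$$U^t=\min(V^0,\dots,V^{t-1},-V^t)\quad(t<T-1),\qquad U^{T-1}=\min(V^0,\dots,V^{T-2}).$$

If each reserve vanishes with probability zero, then

$$F(x)=\sum_t\int_D f^t(x,\xi)\,\mathbf 1\{U^t(x,\xi)>0\}\,p(\xi)\,d\xi.\tag{2}$$

We study arbitrary finite sums of this form. The ruin probability is the single term with $f=1$ and $U=-\min_tV^t$.

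### 2.2 Nonconcentration

Write $\lambda$ for Lebesgue measure on $\mathbb R^d$, and $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, which is counting measure if $d=1$. The Hausdorff content of a set $B$ is

$$\kappa(B)=\inf\Bigl\{\sum_k r_k^{d-1}:B\text{ is covered by open balls of radii }r_k\Bigr\}.$$

It is countably subadditive, and $\kappa\le c_d\mathcal H$. Here and below $c_d$ depends only on $d$.

**Definition 2.1** A function $V$ on $O\times D$ belongs to the class $\mathcal C$ if it is GD jointly in $(x,\xi)$ and has the following property. For all compact $X\subset O$ and $Q\subset D$ there is a bounded nondecreasing function $\theta\ge0$, with $\theta(0+)=0$, such that

$$\lambda\{\xi\in B:|V(x,\xi)|\le\delta\}\le\delta\,\theta(\kappa(B))\tag{3}$$

for all $x\in X$, $\delta>0$ and Borel sets $B\subset Q$.

Thus scenarios within $\delta$ of ruin have volume $O(\delta)$, and sets of small content carry only a small multiple of $\delta$.

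Let $\partial_\xi V(x,z)$ denote the projection of $\partial V(x,z)$ onto the $\xi$-coordinates.

**Lemma 2.1** *A GD-function $V$ belongs to $\mathcal C$ in each of the following cases.*

*(a) At every zero $(x,z)$, either $0\notin\partial_\xi V(x,z)$, or $V$ is $C^\infty$ nearby and $\nabla^2_\xi V(x,z)$ has rank at least three.*

*(b) At every point, $V$ equals one of finitely many functions $\pm V_k$ with $V_k\in\mathcal C$.*

**Proof.** In case (b), $\{|V|\le\delta\}\subset\bigcup_k\{|V_k|\le\delta\}$, so the functions $\theta$ can be added.

In case (a), compactness reduces the claim to a neighborhood of an arbitrary point $(x,z)$. If $V(x,z)\ne0$, the set in (3) is empty for small $\delta$. For the other $\delta$, use $\lambda(B)\le C\kappa(B)$, which holds for subsets of a fixed bounded set.

Suppose $0\notin\partial_\xi V(x,z)$. Separation, upper semicontinuity and the mean value theorem give a direction along which $V$ locally increases at a rate $c>0$. Each line in that direction meets $\{|V|\le\delta\}$ in length at most $2\delta/c$. The projection of $B$ along that direction has measure at most $c_d\kappa(B)$. This proves (3) with $\theta$ linear near zero.

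In the remaining case, the Morse lemma with parameters gives local coordinates $(w_1,w_2,w_3,v)$, bi-Lipschitz uniformly in $x$, in which

$$V=\pm(w_1^2+w_2^2)\pm w_3^2+c(x,v).$$

Integration in $(w_1,w_2)$ bounds the contribution of $|w_3|\le r$ by $C\delta r$. Integration in $w_3$ bounds the rest by $C\delta\kappa(B)/r$. Optimizing in $r$ gives $C'\delta\sqrt{\kappa(B)}$. ∎

In particular, $V^t\in\mathcal C$ for all $t$ implies $U^t\in\mathcal C$ for all $t$. The condition can be checked for each insurer and date separately.

## 3 Probability of Ruin as a Nonsmooth Function

Fix $U\in\mathcal C$ and put $\chi(x,\xi)=\mathbf 1\{U(x,\xi)>0\}$. We approximate $\chi$ pointwise by $\sigma_\delta(U)$, where $\sigma_\delta(v)=\min(1,\max(0,v/\delta))$.

**Lemma 3.1** *Let $X\subset O$ be a ball, let $\ell(\xi)$ be a Borel bound for the Lipschitz constant of $U(\cdot,\xi)$ on $X$, and let $w\ge0$ be Borel. Suppose that $\int_{\{|U(x,\cdot)|\le\delta\}}w\ell\,d\xi\le c\delta$ for $x\in X$ and $0<\delta\le1$. Then*

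$$\int w\,|\chi(x,\xi)-\chi(x',\xi)|\,d\xi\le c|x-x'|\qquad(x,x'\in X).$$

**Proof.** With $x_a=x+a(x'-x)$,

$$|\sigma_\delta(U(x,\xi))-\sigma_\delta(U(x',\xi))|\le\frac{\ell(\xi)|x-x'|}{\delta}\int_0^1\mathbf 1\{|U(x_a,\xi)|\le\delta\}\,da.$$

Integrate against $w$ and apply Fatou's lemma as $\delta\downarrow0$. ∎

We now work at an arbitrary decision, translated to $0$. Fix a ball $X$ about $0$ with closure in $O$, a compact set $Q\subset D$, and a compact neighborhood $Q'\subset D$ of $Q$. Let $L\ge1$ be a Lipschitz constant of $U$ on $X\times Q'$. Take $\theta$ from (3) for $\overline X$ and $Q'$, and put

$$\Theta=\sup\theta,\qquad W=U(0,\cdot),\qquad S=\{W=0\},\qquad A(z)=\partial_\xi U(0,z).$$

The mapping $A$ is upper semicontinuous and contains $\partial W$ [13]. Expansion (1) holds for $W$ with $A$ in place of $\partial W$. By Lemma 3.1, for Borel $B\subset Q'$,

$$\int_B|\chi(x,\xi)-\chi(x',\xi)|\,d\xi\le L\theta(\kappa(B))\,|x-x'|.\tag{4}$$

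We use the following standard facts [14]. A countably $(d-1)$-rectifiable set of locally finite measure has an approximate tangent plane almost everywhere. Up to a null set, it is covered by countably many $C^1$ hypersurfaces. The approximate tangent planes of two such sets agree almost everywhere on their intersection.

**Lemma 3.2** *The set $S$ is countably $(d-1)$-rectifiable and has locally finite $\mathcal H$-measure. If $\nu(z)$ denotes a unit normal to $S$, then for $\mathcal H$-almost every $z\in S$,*

$$\{0\}\ne A(z)\subset\mathbb R\nu(z).$$

**Proof.** Suppose that the open $r$-neighborhood of a set $E$ lies in $Q'\cap\{|W|\le\delta\}$. Choose a maximal $2r$-separated subset of $E$. The balls of radius $r$ about its points are disjoint. Hence $E$ is covered by $N$ balls of radius $2r$, where

$$N(2r)^{d-1}\le c_d\Theta\delta/r.\tag{5}$$

Taking $E=S\cap Q$, $\delta=Lr$ and $r\downarrow0$ gives $\mathcal H(S\cap Q)<\infty$.

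If $z\in S\cap Q$ and $A(z)=\{0\}$, then $W(\xi)=o(|\xi-z|)$. For each $\varepsilon>0$, all such points lie in the increasing union, over large $k$, of the closed sets

$$E_k=\{z\in S\cap Q:|W(\xi)|\le\varepsilon|\xi-z|\text{ whenever }|\xi-z|<1/k\}.$$

By (5), $\mathcal H(E_k)\le c_d\Theta\varepsilon$. So these points form a null set.

For rational $a\in\mathbb R^d$, rational $\varepsilon>0$ and large $k$, let $S_{a,\varepsilon,k}$ be the closed set of $z\in S\cap Q$ such that $\operatorname{dist}(a,A(z))\le\varepsilon$ and

$$|W(\xi)-\langle g,\xi-z\rangle|\le\varepsilon|\xi-z|\qquad(|\xi-z|<1/k,\ g\in A(\xi)).$$

Let $z,z'$ belong to this set, with $|z-z'|<1/k$. Choosing $\xi=z'$ and $g$ within $\varepsilon$ of $a$ gives

$$|\langle a,z'-z\rangle|\le2\varepsilon|z'-z|.\tag{6}$$

If $|a|>2\varepsilon$, the set therefore lies locally in a Lipschitz graph over $a^\perp$. Every $z\in S\cap Q$ with $A(z)\neq\{0\}$ belongs to such a set. This proves rectifiability.

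At almost every point of $S_{a,\varepsilon,k}$, each unit tangent vector $w$ of $S$ is a limit of chord directions of $S_{a,\varepsilon,k}$. By (6), $|\langle a,w\rangle|\le2\varepsilon$. Discard the countably many exceptional null sets. For any remaining $z$, any $g\in A(z)$ and any rational $\varepsilon>0$, choose $a,k$ with $|a-g|\le\varepsilon$ and $z\in S_{a,\varepsilon,k}$. Then $|\langle g,w\rangle|\le3\varepsilon$, so $g$ is normal to $S$. Finally, $Q$ was arbitrary. ∎

The next lemma says that, apart from a set of small content, scenarios close to ruin lie in thin layers around finitely many graphs. Given a unit vector $e$, we write $\xi=(y,s)$ for $\xi=y+se$ with $y\in e^\perp$.

**Lemma 3.3** *For each $0<\varepsilon<1$ there are a unit vector $e$, a number $M_0$, and finitely many disjoint compact sets*

$$K_i=\{(y,s_i(y)):y\in Y_i\}\subset S\cap Q,$$

*with $s_i$ Lipschitz on $e^\perp$, such that $K=\bigcup_iK_i$ has the following properties.*

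*(a) $\mathcal H((S\cap Q)\setminus K)<\varepsilon$. On $K$, $A(z)\subset\mathbb R\nu(z)$ and $|\langle\nu(z),e\rangle|\ge c$ for some $c>0$. Expansion (1) for $U$ at $(0,z)$ is uniform in $z\in K$.*

*(b) Let $0<\eta\le1$ and $M\ge M_0$. Put $r_i(y)=\operatorname{dist}(y,Y_i)$ and*

$$\Gamma_\rho=\bigcup_i\{(y,s):r_i(y)\le\eta\rho,\ |s-s_i(y)|\le M\rho\},$$

$$B_\rho=\{\xi\in Q:|W(\xi)|\le2L\rho\}\setminus\Gamma_\rho.$$

*Then $\kappa(B_\rho)\le3\varepsilon$ for all sufficiently small $\rho>0$.*

**Proof.** By Fubini's theorem we can choose $e$ with $\langle\nu,e\rangle\ne0$ almost everywhere on $S$. A $C^1$ hypersurface is locally a Lipschitz graph over $e^\perp$ wherever its normal is not orthogonal to $e$. Lemma 3.2, inner regularity and Egorov's theorem now give (a). We also arrange that $\kappa((S\cap Q)\setminus K)<\varepsilon$. Let $L_1$ bound the Lipschitz constants of the $s_i$.

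Fix $b>0$ with $c_d\Theta(2L+1)b<\varepsilon$, where $c_d$ is the constant in (5). There is $R>0$ such that the $R$-neighborhood of $K$ lies in the interior of $Q'$ and

$$|\langle g,e\rangle|\ge\frac{cb}{2},\qquad |W(\xi')-\langle g,\xi'-z\rangle|\le\frac{cb}{4}|\xi'-z|\tag{7}$$

whenever $z\in K$, $|\xi'-z|<R$, $g\in A(\xi')$ and $|g|>b$. The second inequality follows from uniformity of (1). If the first failed for every $R$, upper semicontinuity would give $z\in K$ and $g\in A(z)$ with $|g|\ge b$ and $|\langle g,e\rangle|\le cb/2$, contrary to (a).

Take $r>0$ with $(2+2L_1)r<R/2$, and let $\rho<bR/2$. We divide $B_\rho$ into three parts.

*Points with $\operatorname{dist}(\xi,K)\ge r$.* As $\rho\downarrow0$, the compact sets

$$\{\xi\in Q:|W(\xi)|\le2L\rho,\ \operatorname{dist}(\xi,K)\ge r\}$$

decrease to a subset of $(S\cap Q)\setminus K$. They eventually lie in any open cover of that set. So their content is eventually less than $\varepsilon$.

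*Points such that $|\nabla W|\le b$ almost everywhere within distance $\rho/b$.* For small $\rho$, the corresponding balls lie in $Q'\cap\{|W|\le(2L+1)\rho\}$. By (5), these points have content less than $\varepsilon$.

*The remaining points $\xi=(y,s)$.* Here $\operatorname{dist}(\xi,K_i)<r$ for some $i$, and some $\xi'$ within distance $\rho/b$ of $\xi$ has $|\nabla W(\xi')|>b$. Let $y'\in Y_i$ be nearest to $y$, and put $z=(y',s_i(y'))$. Then $|\xi-z|\le(2+2L_1)r$, so (7) applies with $g=\nabla W(\xi')$. Write

$$\xi'-z=ue+v,\qquad u=s-s_i(y'),\qquad |v|\le r_i(y)+\rho/b.$$

Since $|W(\xi')|\le2L\rho+L\rho/b$, we obtain

$$\frac{cb}{2}|u|\le2L\rho+\frac{L\rho}{b}+L|v|+\frac{cb}{4}(|u|+|v|).$$

Consequently $|s-s_i(y)|\le C_1(\rho+r_i(y))$, where $C_1$ depends only on $L,L_1,b,c$. Set $M_0=2C_1$. As $\xi\notin\Gamma_\rho$, we must have $r_i(y)>\eta\rho$. Thus $\xi$ belongs to

$$E_i(r)=\{(y,s):0<r_i(y)<r,\ |s-s_i(y)|\le C_1(1+1/\eta)r_i(y)\},$$

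which does not depend on $\rho$. For $d=1$ this set is empty.

For $d>1$, Vitali's covering lemma covers $\{0<r_i<r\}$ by balls with centers $y_k$ in this set and radii $r_i(y_k)/2$, such that the concentric balls of one fifth the radius are disjoint. The smaller balls lie in $\{0<r_i<2r\}$. The part of $E_i(r)$ above the $k$th ball has diameter $O(r_i(y_k))$. Hence

$$\kappa(E_i(r))\le C_2\,\mathcal H\{y\in e^\perp:0<r_i(y)<2r\},$$

with $C_2$ independent of $r$. The right side tends to zero as $r\downarrow0$. Choose first $r$ so that $\sum_i\kappa(E_i(r))<\varepsilon$, and then $\rho$ small. ∎

Let $S(x)=\{z\in D:U(x,z)=0\}$, with unit normal $\nu$. For semismooth $U$, denote by $U'(x,z;h,w)$ the derivative in direction $(h,w)$, and define

$$j(x,z;h)=\int_{\mathbb R}\Bigl[\mathbf 1\{U'(x,z;h,u\nu)>0\}-\mathbf 1\{U'(x,z;0,u\nu)>0\}\Bigr]du.\tag{8}$$

This does not depend on the sign of $\nu$. For smooth $U$ with $\nabla_\xi U\ne0$, it is the classical normal velocity $\langle\nabla_xU,h\rangle/|\nabla_\xi U|$.

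**Theorem 3.1** *Let $U\in\mathcal C$, let $\varphi$ be continuous with compact support in $D$, and put $G(x)=\int\varphi(\xi)\chi(x,\xi)\,d\xi$. Then:*

*(a) $G$ is GD on $O$.*

*(b) If $U$ is semismooth, then for every $x,h$ the integral (8) converges absolutely for almost every $z\in S(x)$. The function $j(x,\cdot\,;h)$ is locally integrable on $S(x)$, and*

$$G'(x;h)=\int_{S(x)}\varphi(z)j(x,z;h)\,d\mathcal H(z).$$

**Proof of Theorem 3.1.** For a function $G$ that is Lipschitz near $0$, set

$$\Delta(G)=\operatorname*{ess\,limsup}_{x\to0}\frac{|G(x)-G(0)-\langle\nabla G(x),x\rangle|}{|x|}.$$

Clarke's subdifferential is the convex hull of the limits of gradients taken outside any given null set [13]. So (1) holds at $0$ exactly when $\Delta(G)=0$. Also, $\Delta$ is subadditive, and it is at most twice the Lipschitz constant on any ball about $0$.

Choose $Q$ to contain $\operatorname{supp}\varphi$ in its interior. By (4), $G$ has Lipschitz constant at most $L\Theta\|\varphi\|_\infty$ on $X$. We may assume $|\varphi|\le1$.

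(a) By this Lipschitz bound and uniform approximation, we may also assume $\varphi\in C^1$. Apply Lemma 3.3 with $M=M_0$ and with $\eta$ so small that $L(1+L_1)\eta\le\varepsilon/2$. Let $\Gamma'_\rho$ be defined like $\Gamma_\rho$, with $2M$ in place of $M$. For small $\rho$, its pieces are disjoint and lie in the interior of $Q'$.

For $\xi=(y,s)$ in the $i$th piece, there is $z\in K_i$ with

$$|\xi-z-(s-s_i(y))e|\le(1+L_1)\eta\rho.$$

For all small $\rho$ and $|x|<\rho$, the uniform expansion at $(0,z)$ therefore gives

$$|U-\langle\nabla_xU,x\rangle-(s-s_i(y))\,U_s|\le\varepsilon\rho\tag{9}$$

at points $(x,\xi)$ of differentiability. The subscript $s$ denotes a partial derivative.

Define $\zeta=0$ outside $\Gamma'_\rho$. On its $i$th piece put

$$\zeta(y,s)=\operatorname{sign}(u)\min(|u|,2M\rho-|u|),\qquad u=s-s_i(y).$$

Then $\zeta$ is 1-Lipschitz in $s$, and $|\zeta|\le\min(|u|,M\rho)$ on each piece. On $\Gamma_\rho$ we have $\zeta=u$. No continuity in $y$ will be needed.

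Let $0<\delta\le\varepsilon\rho$. If $\xi\in Q$ and $0<U(x,\xi)<\delta$, then $|W(\xi)|\le2L\rho$, so $\xi\in\Gamma_\rho\cup B_\rho$. At such points (9) implies

$$|\langle\nabla_xU,x\rangle+\zeta U_s|\le\begin{cases}2\varepsilon\rho,&\xi\in\Gamma_\rho,\\4L\rho,&\xi\in B_\rho.\end{cases}\tag{10}$$

Put $G_\delta(x)=\int\varphi\,\sigma_\delta(U)\,d\xi$ and $\psi=(\varphi\zeta)_s$. We integrate by parts in $s$, in the spirit of the volume formulas of [4]. For almost every $x$,

$$\langle\nabla G_\delta(x),x\rangle-\int\psi\,\sigma_\delta(U)\,d\xi=\frac1\delta\int_{\{0<U<\delta\}}\varphi\,\bigl(\langle\nabla_xU,x\rangle+\zeta U_s\bigr)\,d\xi.$$

By (3) and (10), the absolute value of the right side is at most $\varepsilon_1\rho$, where $\varepsilon_1=2\varepsilon\Theta+4L\theta(3\varepsilon)$. As $\delta\downarrow0$, $G_\delta\to G$ boundedly, so the gradients converge as distributions. With $I(x)=\int\psi\,\chi(x,\xi)\,d\xi$, we get

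$$|\langle\nabla G(x),x\rangle-I(x)|\le\varepsilon_1\rho\qquad\text{for almost every }|x|<\rho.\tag{11}$$

The function $I$ is continuous by (4), and $\nabla G$ is bounded. Letting $x\to0$ in (11) gives $|I(0)|\le\varepsilon_1\rho$.

Next, $\psi-\varphi=\zeta\varphi_s+\varphi(\zeta_s-1)$. The last term vanishes almost everywhere on $\Gamma_\rho$, while $\chi(x,\cdot)=\chi(0,\cdot)$ on $Q\setminus(\Gamma_\rho\cup B_\rho)$. Thus (4) yields

$$|I(x)-I(0)-G(x)+G(0)|\le ML\Theta\|\nabla\varphi\|_\infty\rho^2+2L\theta(3\varepsilon)\rho.$$

Combine these three bounds for $\rho/2\le|x|<\rho$, with $\rho=2^{-k}\to0$. The result is

$$\Delta(G)\le4\varepsilon_1+4L\theta(3\varepsilon).$$

Letting $\varepsilon\downarrow0$ proves (a).

(b) By homogeneity, assume $|h|\le1$. Apply Lemma 3.3 with $\eta=1$ and any $M\ge M_0$. Put

$$a(z,w)=\mathbf 1\{U'(0,z;h,w)>0\}-\mathbf 1\{U'(0,z;0,w)>0\}.$$

For $z\in K$ we have $A(z)\subset\mathbb R\nu(z)$. By the mean value theorem and upper semicontinuity of $\partial U$, the derivative $U'(0,z;h,w)$ depends on $w$ only through $\langle\nu,w\rangle$. Since $dy=|\langle\nu,e\rangle|\,d\mathcal H$ on $K_i$, it follows that

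$$\int_{Y_i}\int_{\mathbb R}|a(z,ue)|\,du\,dy=\int_{K_i}\int_{\mathbb R}|a(z,u\nu)|\,du\,d\mathcal H,\tag{12}$$

where $z=(y,s_i(y))$. When these integrals are finite, the same identity holds with $\varphi(z)a$ in place of $|a|$.

Substitute $\xi=z+\rho ue$, and note that $U(\rho h,\xi)/\rho\to U'(0,z;h,ue)$. For every $\beta>0$, Fatou's lemma bounds the measure of

$$\{(y,u)\in Y_i\times[-M,M]:U'(0,z;h,ue)=0\}$$

by $\liminf_{\rho\downarrow0}\rho^{-1}\lambda\{\xi\in Q':|U(\rho h,\xi)|\le\beta\rho\}\le\Theta\beta$. So this set is null, and the same holds with $h=0$. Hence, for almost every $(y,u)\in Y_i\times\mathbb R$,

$$\chi(\rho h,z+\rho ue)-\chi(0,z+\rho ue)\to a(z,ue).\tag{13}$$

By (4), (13) and Fatou's lemma, the sum over $i$ of the integrals (12) is at most $L\Theta|h|$. For $\varepsilon=2^{-k}$, almost every point of $S\cap Q$ lies in all but finitely many of the corresponding sets $K$. Another application of Fatou's lemma gives

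$$\int_{S\cap Q}\int_{\mathbb R}|a(z,u\nu)|\,du\,d\mathcal H\le L\Theta|h|.\tag{14}$$

This proves the integrability assertions.

Finally, by (4), the set $B_\rho$ contributes at most $L\theta(3\varepsilon)$ in absolute value to $(G(\rho h)-G(0))/\rho$. The sets $\{r_i\le\rho\}$ decrease to $Y_i$. So, by (13) and bounded convergence, the contribution of $\Gamma_\rho$ tends to

$$\sum_i\int_{Y_i}\int_{-M}^M\varphi(z)a(z,ue)\,du\,dy.$$

As $M\to\infty$, this tends to $\int_K\varphi j\,d\mathcal H$. Now let $\varepsilon\downarrow0$ and use (14). ∎

## 4 Nonsmooth Adaptive Monte Carlo Optimization

### 4.1 Generalized Differentiability

Let $S^t(x)$ be the zero set of $U^t(x,\cdot)$, and let $j^t$ be the function (8) for $U^t$.

**Theorem 4.1** *Let $F$ be given by (2). Assume, for every $t$, that*

*(i) $U^t\in\mathcal C$, which holds for the stopped process if all reserves belong to $\mathcal C$;*

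*(ii) $p\ge0$ is continuous on $D$, and $f^t$ is continuous on $O\times D$ and GD in $x$;*

*(iii) every point of $O$ has a ball $X$ about it and a locally bounded Borel function $\Lambda$ on $D$, with $\int\Lambda p\,d\xi<\infty$, such that*

$$|f^t(x,\xi)|\bigl(1+\operatorname{Lip}_XU^t(\cdot,\xi)\bigr)+\operatorname{Lip}_Xf^t(\cdot,\xi)\le\Lambda(\xi)\qquad(x\in X),$$

*and for each $\varepsilon>0$ there is a compact $Q\subset D$ with*

$$\int_{D\setminus Q}\Lambda\,\mathbf 1\{|U^t(x,\xi)|\le\delta\}\,p\,d\xi\le\varepsilon\delta\qquad(x\in X,\ 0<\delta\le1).\tag{15}$$

*Then:*

*(a) $F$ is GD on $O$.*

*(b) If all $U^t$ and all $f^t(\cdot,\xi)$ are semismooth, then $F$ is semismooth. For every $x$ and $h$,*

$$F'(x;h)=\sum_t\left[\int_{\{U^t(x,\cdot)>0\}}(f^t)'(x,\xi;h)\,p\,d\xi+\int_{S^t(x)}f^t(x,z)\,j^t(x,z;h)\,p\,d\mathcal H\right],\tag{16}$$

*where $(f^t)'$ is the directional derivative in $x$. The integrals of the absolute values are $O(|h|)$.*

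Assumption (iii) is automatic if $p$ has compact support in $D$ and the payoffs are locally Lipschitz. The weight $p$ need not integrate to one. Truncated densities can therefore be treated by adding the truncation constraints to the minima defining $U^t$, provided these constraints belong to $\mathcal C$.

**Proof of Theorem 4.1.** It suffices to treat one term, at $x=0$. Drop the index $t$. Given $\varepsilon$, choose $Q$ satisfying (15) and $\int_{D\setminus Q}\Lambda p\,d\xi\le\varepsilon$. Take a continuous function $0\le\alpha\le1$ with compact support in $D$ and $\alpha=1$ on $Q$.

Write $f_x=f(x,\cdot)$ and $\chi_x=\chi(x,\cdot)$. Then $F=F_0+F_1+F_2+F_3$, where

$$F_0=\int f_x\chi_x(1-\alpha)p,\qquad F_1=\int f_x\chi_0\,\alpha p,$$

$$F_2=\int f_0(\chi_x-\chi_0)\alpha p,\qquad F_3=\int(f_x-f_0)(\chi_x-\chi_0)\alpha p.$$

We have $f_x\chi_x-f_{x'}\chi_{x'}=(f_x-f_{x'})\chi_x+f_{x'}(\chi_x-\chi_{x'})$. Lemma 3.1, with $w=|f_{x'}|(1-\alpha)p$, shows that $F_0$ has Lipschitz constant at most $2\varepsilon$ on $X$.

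For $F_1$ we use the usual argument for expectations of GD-functions [15]. This function is Lipschitz, and at almost every $x$ its gradient can be taken under the integral. Along any sequence of such points tending to $0$, the normalized remainder of $f(\cdot,\xi)$ tends to zero and is bounded by $2\Lambda(\xi)$. Thus $\Delta(F_1)=0$.

Theorem 3.1, with $\varphi=f_0\alpha p$, shows that $F_2$ is locally Lipschitz and $\Delta(F_2)=0$.

The increment of $F_3$ is the integral against $\alpha p$ of

$$(f_x-f_{x'})(\chi_x-\chi_0)+(f_{x'}-f_0)(\chi_x-\chi_{x'}).$$

By (4) and local boundedness of $\Lambda$, the Lipschitz constant of $F_3$ on $\{|x|<r\}$ is $O(r)$. So $\Delta(F_3)=0$ and $F_3'(0;h)=0$.

Hence $F$ is Lipschitz near $0$ and $\Delta(F)\le4\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows.

For (b), dominated convergence and Theorem 3.1(b) give (16) for $F_1+F_2+F_3$, with $\alpha p$ in place of $p$. Let $\psi$ be continuous with compact support in $D\setminus Q$, and let $|\psi|\le1$. Apply Theorem 3.1(b) and Lemma 3.1 to $\varphi=\psi f_0p$. By (15), $|\int_S\psi f_0jp\,d\mathcal H|\le\varepsilon|h|$. Taking the supremum over $\psi$ gives

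$$\int_{S\setminus Q}|f_0j|\,p\,d\mathcal H\le\varepsilon|h|.$$

Together with (14), this proves the absolute bounds. It also shows that the upper and lower limits of $(F(\rho h)-F(0))/\rho$ differ from the right side of (16) by at most $4\varepsilon|h|$. Let $\varepsilon\downarrow0$. ∎

### 4.2 Method

The surface integrals in (16) can be estimated by inspecting one random line. Let $\tilde p$ be a probability density on $\mathbb R^d$ that is positive wherever $p$ is, and put $p=0$ outside $D$. Draw, independently, $\xi$ from $\tilde p$ and vectors $h,e$ uniformly from the unit spheres of $\mathbb R^n$ and $\mathbb R^d$. Set

$$\beta_d=\mathbf E|e_1|,\qquad\tilde p_e(\xi)=\int_{\mathbb R}\tilde p(\xi+se)\,ds,$$

$$Y=\sum_t\left[\frac{p(\xi)}{\tilde p(\xi)}(f^t)'(x,\xi;h)\,\mathbf 1\{U^t(x,\xi)>0\}+\sum_{z\in S^t(x)\cap(\xi+\mathbb Re)}\frac{p(z)f^t(x,z)j^t(x,z;h)}{\beta_d\,\tilde p_e(\xi)}\right].\tag{17}$$

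By Lemma 3.2, the normal needed in $j^t$ is almost surely obtained by normalizing any nonzero element of $\partial_\xi U^t(x,z)$. The construction combines Crofton's formula with the spherical averaging used in derivative-free optimization [16].

**Theorem 4.2** *Under the assumptions of Theorem 4.1(b), the vector $g=nYh$ is integrable and $\mathbf Eg\in\partial F(x)$ at every $x\in O$.*

**Proof of Theorem 4.2.** Given $e$, the projection of $\xi$ onto $e^\perp$ has density $\tilde p_e$. By continuity of $p$, this density is positive on each line containing a point with $p(z)>0$. For a rectifiable set $S$ and integrable $\psi$, the area formula [14] states that

$$\int_{e^\perp}\sum_{z\in S\cap(y+\mathbb Re)}\psi(z)\,dy=\int_S\psi\,|\langle\nu,e\rangle|\,d\mathcal H.$$

Since $\mathbf E|\langle\nu,e\rangle|=\beta_d$, Theorem 4.1(b) gives integrability and $\mathbf E[Y\mid h]=F'(x;h)$.

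By the divergence theorem,

$$n\,\mathbf E\left[h\,\frac{F(x+\rho h)-F(x)}{\rho}\right]$$

is the average of $\nabla F$ over the ball of radius $\rho$ about $x$. Its distance from $\partial F(x)$ tends to zero as $\rho\downarrow0$, by upper semicontinuity and convexity. By dominated convergence, its limit is $\mathbf Eg$. ∎

We recall the convergence theorem of [2], quoted as Theorem 4.3 in [1], in its form for maximization. Let $F$ and $\Psi$ be GD. Let $X=\{\Psi\le0\}$ be compact, with $0\notin\partial\Psi(x)$ whenever $\Psi(x)=0$. Consider the projected iteration

$$x^{k+1}\in\Pi_X(x^k+\rho_kg^k),\qquad\rho_k\ge0,\quad\sum_k\rho_k=\infty,\quad\sum_k\rho_k^2<\infty,\tag{18}$$

where the $g^k$ are uniformly bounded and have conditional means in $\partial F(x^k)$. Put

$$X^*=\{x\in X:0\in-\partial F(x)+N_X(x)\},$$

where $N_X(x)=\mathbb R_+\partial\Psi(x)$ if $\Psi(x)=0$, and $N_X(x)=\{0\}$ otherwise. If $F(X^*)$ contains no nondegenerate interval, then almost surely $F(x^k)$ converges and all cluster points of $x^k$ lie in $X^*$.

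Theorems 4.1 and 4.2 verify the hypotheses on the objective and the estimator whenever (17) is bounded.

## 5 Examples

### 5.1 Layered Contracts

Let $\xi_l\in[0,\bar\xi_l]$ be the losses, indexed by location and date. Their law does not depend on $x$. A *pattern* specifies which losses are zero, total or partial. Assume that, given any pattern of positive probability, the partial losses have a joint density that is positive and continuous on the corresponding closed box. The losses may be dependent.

Let insurer $i$ have the reserves

$$R_i^t(x,\xi)=c_i^t(x)-\sum_l\sum_{k=1}^m q_{il}^{kt}(x)\Bigl[\min(\xi_l,u_{il}^k(x))-\min(\xi_l,u_{il}^{k-1}(x))\Bigr].$$

Here the net capital $c$, the shares $q$ and the layer limits $u$ are semismooth on $O$, and

$$0=u_{il}^0<u_{il}^1(x)<\dots<u_{il}^m=\bar\xi_l.$$

Let $F$ be a finite linear combination of ruin probabilities and stopped expectations. In each of them, $V^t$ is a reserve or a minimum of reserves, and the payoffs are semismooth functions of $x$ and the reserves. In this model the original nondegeneracy assumption of [1] suffices.

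**Corollary 5.1** *If $\mathbf P\{R_i^t(x,\xi)=0\}=0$ for all $x\in O$, $i$ and $t$, then $F$ is semismooth. On every compact $X\subset O$ it has a uniformly bounded estimator with mean in $\partial F(x)$, suitable for (18).*

**Proof.** Fix a pattern of positive probability. If it has no partial losses, the reserves never vanish. The stopping times are then locally constant, and the contribution to $F$ is semismooth.

Otherwise let $\xi$ denote the partial losses. Extend the first and last layers linearly outside the box. Each reserve then coincides at every point with one of finitely many functions $\langle a(x),\xi\rangle+b(x)$, one for each choice of layers. Every choice has positive probability, so the hypothesis gives $(a(x),b(x))\ne0$. Thus $a(x)\neq0$ at every zero of such a piece.

Extend the density to a continuous function $p\ge0$ with compact support. Add the functions $\xi_l$ and $\bar\xi_l-\xi_l$ to the minima defining $U^t$. Lemma 2.1 and Theorem 4.1 now give semismoothness.

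On $X\times\operatorname{supp}p$, compactness gives $|a(x)|\ge c>0$ at the zeros of all pieces. At almost every $z\in S^t(x)$, each piece vanishing at $z$ has $a(x)$ parallel to $\nu$. Therefore, for almost every such $z$ in $\operatorname{supp}p$,

$$|(U^t)'(x,z;0,u\nu)|\ge c|u|.$$

Replacing $0$ by $h$ changes this derivative by at most $L|h|$, where $L$ is a Lipschitz constant near $X\times\operatorname{supp}p$. So the integrand in (8) vanishes for $|u|>L|h|/c$, and $|j^t|\le2L|h|/c$.

The sets $S^t(x)$ lie in a bounded number of hyperplanes. Almost surely, the random line meets each of them at most once. Take $\tilde p$ uniform on a ball containing the unit neighborhood of $\operatorname{supp}p$. Then $\tilde p_e$ is bounded away from zero on lines meeting $\operatorname{supp}p$, so (17) is bounded.

Finally, add the weighted estimates $Y$ over the finitely many patterns and terms, using a common $h$. For patterns without partial losses, use the exact directional derivative. The sum has conditional mean $F'(x;h)$, so the proof of Theorem 4.2 applies. ∎

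### 5.2 The Role of the Assumptions

Put $k(u)=u(2+\sin\ln u)$ for $u>0$, and $k(0)=0$. Then $2-\sqrt2\le k'\le2+\sqrt2$. The Lipschitz function $H(x)=k^{-1}(\max(0,x))$ is not GD at zero. Indeed, at $x=k(u)$,

$$H(x)-xH'(x)=\frac{u\cos\ln u}{k'(u)},$$

which is not $o(x)$. In each of the following cases, take $p$ with compact support. Then $\mathbf P\{U>0\}=H(x)$ near zero.

1. Let $d=2$ and $U=x-k(|\xi|^2)$, with $p$ smooth and equal to $1/\pi$ near zero. The function $U$ is $C^1$, and (3) holds with constant $\theta$. Thus $\theta(0+)=0$ cannot be omitted, even when the reserve has a uniformly bounded density.

2. Let $d=1$ and $U=x-k(|\xi|)$, with $p$ smooth and equal to $1/2$ near zero. Then $U$ is affine in $x$ and Lipschitz in $\xi$. It satisfies (3) with $\theta(0+)=0$, because nonempty bounded sets have content one when $d=1$. Thus joint generalized differentiability cannot be weakened to generalized differentiability in $x$.

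3. Let $d=1$ and $U=x-\xi$, with $p$ bounded and equal to $H'$ near zero. Thus continuity of the density cannot be weakened to boundedness.

The rank three in Lemma 2.1 is also best possible. For $d=2$, $U=x-\xi_1\xi_2$ and continuous $p$ with $p(0)>0$, the probability increases by at least $cx\ln(1/x)$ between $0$ and a small $x>0$. It is therefore not Lipschitz.

## 6 Concluding Remarks

Under nonconcentration and the regularity and tail assumptions of Theorem 4.1, stopping at ruin and taking expectations preserves generalized differentiability. The result includes the ruin probability itself, which [1] approximates by a penalty. It allows nonsmooth reserves whose solvency boundaries touch or coincide. For semismooth data, formula (16) supplies the boundary term absent from [1], and (17) turns it into an unbiased estimate of a Clarke subgradient.

Nonconcentration is a sufficient condition, and we do not claim that it is necessary for each individual model. Boundedness of the estimator has been proved for the layered model of Section 5.1 and must be checked in other applications. Choosing the sampling density to reduce variance is a natural next question.
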